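# The price of decentralized epidemic management on fixed and switching opinion networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much efficiency can be lost through decentralization in the epidemic–opinion game of Lindamulage De Silva, Lasaulce, Morărescu and Varma, who evaluated its Price of Anarchy (PoA) by simulation. We consider $K$ regions that put the same weights on the global reproduction number, on non-compliance and on influence effort. Each region can attenuate its incoming influence links without limit, and the coupled constraints are inactive. For a fixed influence graph and $K\ge6$, the worst-case PoA is exactly $K/(1+\ln K)$. Our main result concerns influence graphs of in-degree at most $\Delta\in[2,K]$ that switch arbitrarily over $H$ campaigns. Up to absolute constants, the worst-case PoA is then

$$\frac{K}{1+\ln K}\;\tau\ln\Big(1+\frac H\tau\Big),\qquad \tau=K\Delta\Big(1+\ln\frac K\Delta\Big).$$

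The upper bound holds for every $H$, and the lower bound for $4\le H\le e^K$. Switching can therefore make the loss cubic in the number of regions, but the loss grows at most logarithmically with the horizon.

## I. Introduction

During the Covid-19 pandemic, many countries left health decisions to their states or provinces. Local authorities know their own situation best, but they have little reason to pay for benefits that go to their neighbors. A government that delegates needs to know how large the resulting loss can be.

Public behavior adds a second channel of interaction. Reluctance to follow health rules spreads through social networks, and these networks keep changing. A region may pass such an attitude on to others and never feel its effects again.

Lindamulage De Silva, Lasaulce, Morărescu and Varma [1], extending [2], modeled both channels by a static game over a networked SIR epidemic coupled with time-varying opinion dynamics. For ten regions and a fixed influence graph, they computed PoA values of up to about $2$ when both channels are controlled. They gave no analytical bound, and they left open how the PoA depends on the graphs and how the model behaves with many regions. We answer the worst-case form of these questions, under the conditions collected in Assumption 1.

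The closest analytical results concern fixed networks. Jiang, Anantharam and Walrand [3] bound the PoA of security investments by comparing social and private marginal benefits. Bouveret and Mandel [4] obtain bounds linear in the number of agents for a game in which the contagiousness of links is reduced. Tight bounds are known for inoculation games [5], [6]. Exponential attenuation along paths appears in attack-graph games [7], and the PoA of opinion formation itself is studied in [8]. For arbitrarily switching graphs, Chazelle [9] bounds the convergence of uncontrolled averaging, assuming cut-balanced graphs and weights bounded away from zero. On a switching graph, the comparison of marginal benefits gives only a bound of order $KH$ for the game of [1].

Relative to these works, the contributions are as follows. First, we find the exact worst-case PoA on fixed influence graphs for $K\ge6$, which serves as a benchmark. Second, we prove that costly non-compliance decays at the sharp rate $\tau/n$ at every equilibrium, with no connectivity or reciprocity assumption on the influence graphs. Third, we determine the order of the worst-case PoA on switching graphs jointly in $K$, $\Delta$ and $H$, for $4\le H\le e^K$.

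Several tools are borrowed. The expansion of opinions over paths is from [1], and the log-convexity of the spectral radius is due to Kingman [10]. The comparison with the optimum is in the spirit of geometric programming duality [11] and smoothness arguments [12]. Last-visit decompositions and Doob transforms are classical.

The model is given in Sec. II, the results in Sec. III, and examples in Sec. IV. The proofs are in the Appendix.

## II. Problem statement

The regions are indexed by $k\in\mathcal K=\{1,\dots,K\}$, with $K\ge2$.

### A. Dynamical System Model

| Symbol | Description |
|---|---|
| $\beta^0_{k\ell}$, $\widehat\beta_{k\ell}$ | natural transmission rate and its behavioral increment |
| $\gamma_k>0$ | recovery rate |
| $\theta_k(n)\in[0,1]$ | non-compliance (opinion) of Region $k$ |
| $p_{k\ell}(n)$ | influence of Region $\ell$ on Region $k$ |
| $u_{k\ell}$, $v_{k\ell}(n)$ | epidemic and influence controls of Region $k$ |
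| $H$ | number of campaigns ($N+1$ in [1]) |
| $\Delta\le K$ | bound on the number of positive entries in each row of $P(n)=[p_{k\ell}(n)]$ |

The opinions evolve according to

$$\theta_k(n+1)=\sum_\ell v_{k\ell}(n)\,p_{k\ell}(n)\,\theta_\ell(n),\qquad 0\le n<H. \tag{1}$$

Between campaigns, the epidemic follows a networked SIR model with transmission rates $\beta^0_{k\ell}-u_{k\ell}+\theta_k(n)\widehat\beta_{k\ell}$. It enters the costs through the matrices

$$M_{k\ell}(n)=\big(\beta^0_{k\ell}-u_{k\ell}+\theta_k(n)\widehat\beta_{k\ell}\big)/\gamma_k .$$

The row sums of $M(n)$ are the local reproduction numbers, and its spectral radius $\rho(M(n))$ is the global one.

As in [1], each $P(n)$ is row-stochastic, $[\beta^0_{k\ell}]$ is nonnegative and irreducible, and $[\widehat\beta_{k\ell}]$ is nonnegative with the same support. We call $(\beta^0,\widehat\beta,\gamma)$ the *epidemic data*.

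### B. Strategic Form Game Model

We use the efforts $x_{k\ell}=-\ln(1-u_{k\ell}/\beta^0_{k\ell})$, defined when $\beta^0_{k\ell}>0$, and $z_{k\ell}(n)=-\ln v_{k\ell}(n)$, defined when $p_{k\ell}(n)>0$. Region $k$ chooses $(x_k,z_k)$ once, knowing the sequence of graphs. Its cost is that of [1]:

$$
\begin{aligned}
J_k={}&a_k\sum_\ell x_{k\ell}+c_k\sum_{n<H}\sum_\ell z_{k\ell}(n)\\
&+\sum_{n=0}^{H}\Big[b_k^{\rm local}\sum_\ell M_{k\ell}(n)+b_k^{\rm global}\rho(M(n))+d_k\theta_k(n)\Big].
\end{aligned}\tag{2}
$$

Here $a_k,c_k,b_k^{\rm global}>0$ and $b_k^{\rm local},d_k\ge0$. The total local weight of Region $k$ on its own non-compliance is

$$D_k=d_k+b_k^{\rm local}\sum_\ell\widehat\beta_{k\ell}/\gamma_k .$$

**Assumption 1.**

(i) The vector $x_k$ ranges over a nonempty closed convex subset of the nonnegative orthant.

(ii) Each $z_{k\ell}(n)$ ranges over $[0,\infty)$, and there are no other constraints.

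(iii) For all $k$, $b_k^{\rm global}=b$, $c_k=c$ and $D_k=D$. □

*Remark 1.* The game of [1] also allows budgets, lower limits on $v$, and caps on opinions and local reproduction numbers. Consider a generalized Nash equilibrium of that game, with $v^{\max}=1$, at which these constraints are slack. By convexity (Proposition 1), it is a Nash equilibrium of the game above. Removing constraints can only help the planner, so our upper bounds apply to it. Binding caps are discussed in Sec. IV.

## III. Nash Equilibrium Efficiency Analysis

Assumption 1 is in force unless stated otherwise. We write

$$L=1+\ln K,\qquad \tau=K\Delta\Big(1+\ln\frac K\Delta\Big),\qquad W=\tau\ln\Big(1+\frac H\tau\Big).$$

### A. Existence and efficiency measure

**Proposition 1.** *Each $J_k$ is convex in $(x,z)$, and the game has a pure Nash equilibrium (NE).* □

**Proof.** See Appendix-A. ∎

Let $J=\sum_kJ_k$ and

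$$\mathrm{PoA}=\frac{\sup\{J(x,z):(x,z)\text{ is an NE}\}}{\min J}.$$

Our upper bounds hold at every equilibrium and do not rely on uniqueness. We denote by $\mathrm{PoA}^\star(K,\Delta,H)$ the supremum of the PoA over all games with parameters $K,\Delta,H$.

### B. Fixed influence graphs

**Proposition 2.** *Let $K\ge6$. If $P(n)=P$ for all $n$, then*

$$\mathrm{PoA}\le\frac K{1+\ln K}.$$

*For every $P$ and $H$, some game attains equality. If $P(n)$ is periodic with period $r$, then $\mathrm{PoA}\le rK/L$.* □

**Proof.** See Appendix-B. ∎

On a fixed graph, an influence that enters a region exposes no other region more than the first, in total over time. This fails on a switching graph, and the next result replaces it.

### C. Decay of non-compliance

**Proposition 3.** *Let $D>0$. For every sequence of influence graphs and at every NE,*

$$\max_k\theta_k(n)\le1800\,\frac cD\,\frac\tau n,\qquad1\le n\le H.$$

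*If $K\ge64$, $\Delta\ge2$ and $\tau\le n\le H$, some game with $c=D$ attains this bound at time $n$ up to an absolute constant.* □

**Proof.** See Appendix-C for the bound and Appendix-E for its sharpness. ∎

The reason is that an opinion surviving for long among $K$ regions must often return to regions it has already visited. One of them then gains by attenuating it.

### D. Switching influence graphs

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for all $2\le\Delta\le K$.*

*(i) For every $H\ge1$,*

$$\mathrm{PoA}^\star(K,\Delta,H)\le C\,\frac K{1+\ln K}\,\tau\ln\Big(1+\frac H\tau\Big).$$

*(ii) For $4\le H\le e^K$,*

$$\mathrm{PoA}^\star(K,\Delta,H)\ge\frac1C\,\frac K{1+\ln K}\,\tau\ln\Big(1+\frac H\tau\Big).$$

*(iii) For $K\ge3$ and $H\ge16$, $\mathrm{PoA}^\star(K,\Delta,H)\ge C^{-1}\ln H/(\ln\ln H)^2$.*

*For any prescribed epidemic data, both lower bounds are achieved by games in which applying no control is a strictly dominant strategy for every region.* □

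**Proof.** See Appendix-D for (i) and Appendix-E for (ii) and (iii). ∎

By strict dominance, the loss in these games cannot be avoided by selecting a better equilibrium or by correlating the decisions.

*Remark 2.* Part (i) does not need exactly equal weights. Suppose that in each of the families $(b_k^{\rm global})$, $(c_k)$ and $(D_k)$, the largest member is at most $\eta$ times the smallest. Then (i) holds with an extra factor $O(\eta^5)$, as shown in Appendix-D.

## IV. Worst-case performance analysis

The following table lists the main regimes.

| Influence graph | Range | Worst-case PoA |
|---|---|---|
| fixed | $K\ge6$, any $H$ | $K/(1+\ln K)$ |
| switching, $\Delta\ge2$ | $4\le H\le\tau$ | $\Theta(KH/\ln K)$ |
| switching, $\Delta=2$ | $K^3\le H\le e^K$ | $\Theta(K^2\ln H)$ |
| switching, $\Delta=K$ | $K^3\le H\le e^K$ | $\Theta(K^3\ln H/\ln K)$ |
| switching, $\Delta\ge2$ | $K\ge3$ fixed, $H\to\infty$ | $(\ln H)^{1-o(1)}$ |

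*Influence of the degree.* The simulations of [1] use $K=10$, equal weights, no caps and a fixed influence graph. For $K=10$, the bound of Proposition 2 is about $3.03$, while Table II of [1] reports values from $1.23$ to $1.92$. That table shows no systematic effect of the influence degree. Likewise, our worst case is the same for every fixed graph. Under switching and over long horizons, it becomes nearly proportional to the degree.

*Influence of switching.* Three changes of an undirected graph already produce a large loss. Split $K=2m\ge4$ regions into two equal halves, and let $H=m^3$. Take $P(0)=I$. At $n=2$, every region averages the opposite half. At all other $n\ge1$, it averages its own half. Initially one region has opinion $1/2$ and the others have opinion $0$. For suitable weights, Appendix-E shows that

$$\mathrm{PoA}\ge\frac{K^3/16}{2+\ln(K^3/16)}. \tag{3}$$

For $K=10$, this exceeds $10$.

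*Influence of binding caps.* The upper bounds cannot be extended to binding caps. Let two regions both listen only to Region 1, with $\theta(0)=(1,0)$, $D=0$ and $b\to0$. Impose $\theta_2(n)\le1/e$ on Region 2. At equilibrium, Region 1 does nothing and Region 2 pays $c$ at every campaign. A planner meets the cap by paying $2c$ at the first campaign. The PoA is therefore at least $H/2$ in the limit, even though the graph is fixed.

## V. Summary and conclusions

Under Assumption 1, the analysis leads to three conclusions.

1. On fixed influence graphs with $K\ge6$, the worst-case loss is $K/(1+\ln K)$, whatever the degree and the horizon.
2. For $4\le H\le e^K$ and $\Delta\ge2$, switching multiplies this loss by a factor of order $\tau\ln(1+H/\tau)$. Simulations on fixed graphs can therefore greatly underestimate it.
3. When non-compliance is costly, self-interest alone forces it to decay like $\tau/n$. This is why the loss grows at most logarithmically with the horizon.

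We have not optimized the constants in the switching bounds. The exact order for $H>e^K$, sharp bounds with binding constraints, and feedback strategies remain open.

## Appendix

The notation $X\lesssim Y$ means that $X\le CY$ for an absolute constant $C$.

### A. Path formulation and proof of Proposition 1

Divide all costs by $c$, so that $c=1$, and put $y(n)=D\theta(n)$. Define

$$A(n)=[v_{k\ell}(n)p_{k\ell}(n)],\qquad\Phi(m,n)=A(m-1)\cdots A(n),\qquad\Phi(n,n)=I.$$

These matrices are substochastic, and $y(m)=\Phi(m,n)y(n)$.

A *link* is a triple $\xi=(k,\ell,n)$ with $p_{k\ell}(n)>0$. It is owned by Region $k$, and $z_\xi=z_{k\ell}(n)$. A *path* is a sequence $\omega=(\omega_0,\dots,\omega_m)$, with $1\le m\le H$, such that each $(\omega_{n+1},\omega_n,n)$ is a link. Let $z(\omega)$ be the total effort on its links and $z_k(\omega)$ the part paid by Region $k$. Set

$$s(\omega)=z_{\omega_m}(\omega),\qquad q_\omega=y_{\omega_0}(0)\,e^{-z(\omega)}\prod_{n<m}p_{\omega_{n+1}\omega_n}(n),\qquad Q(z)=\sum_\omega q_\omega .$$

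With $F=b\sum_{n=0}^H\rho(M(n))$, expanding (1) in (2) gives

$$J_k=G_k(x_k)+F(x,z)+\sum_{\xi\text{ owned by }k}z_\xi+\sum_{\omega\text{ ending in }k}q_\omega, \tag{4}$$

where

$$G_k(x_k)=a_k\sum_\ell x_{k\ell}+\frac{(H+1)b_k^{\rm local}}{\gamma_k}\sum_\ell\beta^0_{k\ell}e^{-x_{k\ell}}+y_k(0)$$

is convex and nonnegative.

Kingman's theorem [10] states that if every entry of a nonnegative matrix is log-convex in a parameter or identically zero, then the same holds for its spectral radius. The nonzero entries of $M(n)$ are sums of exponentials of affine functions of $(x,z)$. Hence $F$ is log-convex. It is also nonincreasing in each variable, and it is positive and smooth by irreducibility. Thus each $J_k$ is convex.

The cost of a fixed action is bounded uniformly in the actions of the other regions. Since $a_k,c>0$, all best responses lie in fixed compact convex sets. A game with continuous, individually convex costs on such sets has an NE [13, Thm. 1]. This proves Proposition 1. ∎

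**First-order conditions.** The *echo* of a link $\xi=(k,\ell,n)$ is the exposure that it causes to its owner:

$$E_\xi=\sum_{\substack{\omega\ni\xi\\ \omega\text{ ending in }k}}q_\omega=A_{k\ell}(n)\,y_\ell(n)\sum_{m=n+1}^H\Phi(m,n+1)_{kk}. \tag{5}$$

Let $f_\xi=-\partial F/\partial z_\xi\ge0$. Then $\partial J_k/\partial z_\xi=1-f_\xi-E_\xi$. At an NE, therefore,

$$f_\xi+E_\xi\le1,\quad\text{with equality if }z_\xi>0. \tag{6}$$

In the proofs of the upper bounds, $(x,z)$ is a fixed NE.

**Path multipliers.** For $0\le s\le\zeta$, define

$$\lambda(\zeta,s)=\frac{L(1+s)}{L+\zeta-\ln(1+s)},\qquad\Lambda_\xi=\sum_{\omega\ni\xi}q_\omega\,\lambda\big(z(\omega),s(\omega)\big).$$

The denominator is at least $L$, so $\lambda\le1+s$. It does not decrease when $(\zeta,s)$ is replaced by $(\zeta+t,s+t')$ with $0\le t'\le t$. Hence

$$\lambda(\zeta+t,s+t')\le\Big(1+\frac{t}{1+s}\Big)\lambda(\zeta,s)\le\min\{e^t\lambda(\zeta,s),\ \lambda(\zeta,s)+t\}. \tag{7}$$

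Since $\ln(1+s)\le(1+s)/e\le(L+\zeta)/e$, we also have

$$L+\zeta-\ln(1+s)\ge(1-e^{-1})(L+\zeta),\qquad\lambda(\zeta,s)\le2+\frac{2Ls}{L+\zeta}. \tag{8}$$

**Lemma 1.** *For every profile $(x',z')$,*

$$J(x,z)\le\frac1L\max\Big\{K,\ \max_\xi(Kf_\xi+\Lambda_\xi)\Big\}\,J(x',z').$$

**Proof.** By (5) and (6), $\sum_\xi z_\xi=\sum_\xi f_\xi z_\xi+\sum_\omega q_\omega s(\omega)$. Thus $J(x,z)=\Gamma+\Omega$, where

$$\Gamma=\sum_kG_k+KF+\sum_\xi f_\xi z_\xi,\qquad\Omega=\sum_\omega q_\omega\big(1+s(\omega)\big).$$

Primes denote values at $(x',z')$. Log-convexity and the inequality $Ke^t\ge L+t$ give

$$KF'\ge LF+\langle\nabla_xF,x'-x\rangle-\sum_\xi f_\xi(z'_\xi-z_\xi).$$

Optimality of $x_k$ and convexity of $G_k$ give $G_k'-G_k+\langle\nabla_{x_k}F,x_k'-x_k\rangle\ge0$. Adding these inequalities and using $L\le K$, we obtain

$$\sum_kG_k'+KF'+\sum_\xi f_\xi z'_\xi\ \ge\ \sum_kG_k+LF+\sum_\xi f_\xi z_\xi\ \ge\ \frac LK\,\Gamma. \tag{9}$$

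Next, for $\lambda=\lambda(\zeta,s)$ and any real $\zeta'$,

$$Ke^{\zeta-\zeta'}\ge\lambda(L+\zeta-\zeta'-\ln\lambda)\ge L(1+s)-\lambda\zeta'.$$

The first step is again $Ke^t\ge L+t$, and the second uses $\lambda\le1+s$. Take $(\zeta,s,\zeta')=(z(\omega),s(\omega),z'(\omega))$, multiply by $q_\omega$, and sum over paths:

$$L\,\Omega\le KQ(z')+\sum_\xi\Lambda_\xi z'_\xi . \tag{10}$$

Since $J(x',z')=\sum_kG_k'+KF'+\sum_\xi z'_\xi+Q(z')$, inequalities (9) and (10) prove the lemma. ∎

### B. Proof of Proposition 2

We first show that, for $K\ge6$,

$$\sum_{j=1}^K\lambda(\zeta,s_j)\le K\quad\text{whenever }s_j\ge0\text{ and }\sum_js_j=\zeta. \tag{11}$$

The derivative of $\lambda$ in $s$ is $L(g^{-1}+g^{-2})$, where $g=L+\zeta-\ln(1+s)$ decreases with $s$. So $\lambda$ is convex in $s$, and the sum is at most $\lambda(\zeta,\zeta)+(K-1)\lambda(\zeta,0)$. By (8),

$$\lambda(\zeta,\zeta)-1\le\frac{L\zeta}{(1-e^{-1})(L+\zeta)},\qquad\text{while}\qquad1-\lambda(\zeta,0)=\frac\zeta{L+\zeta}.$$

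Since $L/(1-e^{-1})\le K-1$ for $K\ge6$, inequality (11) follows.

**Upper bound.** Let $\xi$ be owned by Region $k$, and let $\omega\ni\xi$ end in Region $j$. Cut $\omega$ at its last visit to $k$. This gives a path $\omega'\ni\xi$ ending in $k$, followed by a possibly empty tail from $k$ to $j$ that does not return to $k$. By (7),

$$q_\omega\lambda\big(z(\omega),s(\omega)\big)\le q_{\omega'}\,\lambda\big(z(\omega'),z_j(\omega')\big)\prod_{\text{tail}}p .$$

Read backwards, a tail is a trajectory of the Markov chain $P$, started at $j$ and stopped on first hitting $k$. For fixed $\omega'$ and $j$, the tail products therefore sum to at most $1$. Summing over $j$ with (11), and then over $\omega'$, gives $\Lambda_\xi\le KE_\xi$. Lemma 1 and (6) now yield $\mathrm{PoA}\le K/L$.

For period $r$, the hitting argument applies separately to each residue of the tail length modulo $r$. Hence $\Lambda_\xi\le rKE_\xi$ and $\mathrm{PoA}\le rK/L$.

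**Equality.** Take $\theta(0)=0$, $\beta^0_{k\ell}=\gamma_k=a_k=1$, $b_k^{\rm local}=0$, and unrestricted $x\ge0$. Choose $b$ so that $F(0,0)=K^2$. The Perron vectors at $x=0$ are uniform, so $\partial F/\partial x_{k\ell}=-1$ there. Hence $(0,0)$ is an NE, with cost $K^3$. The profile $x_{k\ell}\equiv\ln K$, $z=0$ has cost $K^2L$. ∎

### C. Proof of the bound in Proposition 3

Only the inequalities $E_\xi\le1$ are used. Fix $1\le T\le H$ and $k^*$ with $\mu=y_{k^*}(T)>0$. By (5), each link contributes at most $1$ to $y_{k^*}(T)$, so $\mu\le\Delta$. We prove that $\mu T\le1800\,\tau$.

**Step 1: tracing the opinion backwards.** Define a Markov chain by $Y_0=k^*$ and

$$\Pr(Y_{t+1}=\ell\mid Y_t=k)=\frac{A_{k\ell}(T-t-1)\,y_\ell(T-t-1)}{y_k(T-t)},\qquad0\le t<T.$$

Kill the chain as soon as it arrives at a state $(k,t)$ with $y_k(T-t)<\mu/2$.

A trajectory ending at $(k,t)$ has probability $y_k(T-t)/\mu$ times the product of its entries of $A$. No killed trajectory extends another, so by substochasticity their products sum to at most $1$. The chain is therefore killed with probability at most $1/2$.

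From now on, the event $\{Y_t=k\}$ includes being alive, and $\pi_t(k)$ denotes its probability. For $s\le t$ with $\pi_s(k)>0$,

$$\Pr(Y_t=k,Y_{t+1}=\ell\mid Y_s=k)\le\frac2\mu\,\Phi(T-s,T-t)_{kk}\,A_{k\ell}(T-t-1)\,y_\ell(T-t-1).$$

Summing over these $s$ and using (5) gives

$$\sum_{s\le t}\Pr(Y_t=k,Y_{t+1}=\ell\mid Y_s=k)\le\frac2\mu. \tag{12}$$

**Step 2: counting returns.** A state $(k,t)$ has *scale* $0$ if $0<\pi_t(k)\le1/K$. It has scale $i\ge1$ if $2^{i-1}/K<\pi_t(k)\le2^i/K$. Let $r_i$ be the expected number of times $t<T$ spent at scale $i$. Then $R=\sum_ir_i\ge T/2$. Put

$$\sigma_0=R,\qquad\sigma_i=r_i\ \ (i\ge1),\qquad S=\sum_i\sqrt{\sigma_i},\qquad U=\frac{2K\Delta}\mu\ge1.$$

For every $i\ge0$, at most $2^{1-i}K\sigma_i$ states with $t<T$ have scale $i$.

Fix $i$ and a set $\mathcal S$ of scales. Suppose that every state has at most $\delta$ possible successors with scale in $\mathcal S$. Let $Z$ be the number of steps that the chain takes from scale $i$ to a scale in $\mathcal S$.

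By Cauchy–Schwarz, at least $Z^2/(2K)$ pairs $s\le t$ of these steps satisfy $Y_s=Y_t$. On the other hand, (12) bounds the expected number of such pairs by

$$2^{1-i}K\sigma_i\cdot\delta\cdot\frac{2^i}K\cdot\frac2\mu .$$

The four factors account for the state $(k,t)$, its successor, the bound on $\pi_s(k)$, and the sum over $s$. By Jensen's inequality,

$$\mathbb EZ\le2\sqrt{U\sigma_i\,\delta/\Delta}. \tag{13}$$

**Step 3: summing over scales.** First take $\mathcal S$ to be the set of all scales, with $\delta=\Delta$. This gives $r_i\le\kappa_i+2\sqrt{U\sigma_i}$, where $\kappa_i$ is the probability of being killed on a step from scale $i$. Since $\sum_i\kappa_i\le1$,

$$R\le1+2\sqrt U\,S,\qquad\sqrt{r_i}\le3\sqrt U\quad(i\ge1). \tag{14}$$

Next let $h=1+\lceil\log_2(K/\Delta)\rceil$ and $j>h$. At any time, at most $2^{1-j}K\le2^{h-j}\Delta$ states have scale $j$. Apply (13) with $\mathcal S=\{j\}$ and sum over $i$. Every visit to scale $j$, except possibly the initial one, follows such a step. Thus

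$$r_j\le\mathbf 1\{(k^*,0)\text{ has scale }j\}+2\cdot2^{(h-j)/2}\sqrt U\,S .$$

Taking square roots and summing gives $\sum_{j>h}\sqrt{r_j}\le1+8U^{1/4}S^{1/2}$. Bounding the terms $i\le h$ of $S$ by (14), we get

$$S\le2+3h\sqrt U+10\,U^{1/4}S^{1/2}\le2+(3h+50)\sqrt U+S/2 .$$

Hence $S\le110h\sqrt U$, and $T\le2R\le442hU$. Finally $h\le2(1+\ln(K/\Delta))$, so

$$\|y(T)\|_\infty\le1800\,\tau/T. \tag{15}$$

This is the claimed bound. ∎

### D. Proof of Theorem 1(i)

The decay (15) controls exposure. To control the effort spent at equilibrium as well, we need a bound on how much opinion can be delivered to prescribed destinations.

**Lemma 2.** *Let $0\le n<m\le H$. Let $w^1,\dots,w^K$ be nonnegative vectors with $\sum_kw^k\le y(n)$. Then*

$$V:=\sum_k[\Phi(m,n)w^k]_k\ \lesssim\ \frac KL\Big(\|y(n)\|_\infty+\frac\tau{m-n}\Big).$$

**Proof.** Put $T=m-n$ and $\mu=\|y(n)\|_\infty$. We may assume $V>4K\mu/L$. Give each trajectory $(X_n,\dots,X_m)$ the mass

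$$w^{X_m}_{X_n}\prod_{t=n}^{m-1}A_{X_{t+1}X_t}(t).$$

The total mass is $V$. The vectors $w^k(t)=\Phi(t,n)w^k$ satisfy $\sum_kw^k(t)\le y(t)\le\mu\mathbf 1$.

Call $(j,t)$ *heavy for $k$* if $\Phi(m,t)_{kj}\ge1/L$. For given $k$ and $t$, there are at most $L$ such $j$. For each $t$, the trajectories on which $(X_t,t)$ is not heavy for $X_m$ have mass at most

$$\frac1L\sum_{k,j}w_j^k(t)\le\frac{K\mu}L<\frac V4 .$$

*Mark* a link $(j,\ell,t)$, with $n\le t<m$, if $(\ell,t)$ and $(j,t+1)$ are both heavy for some common $k$. At each time, at most $K\min\{\Delta,L^2\}$ links are marked, and they carry mass at least $V/2$. So a trajectory uses on average at least $T/2$ marked links.

Count the pairs $t\le t'$ at which a trajectory uses marked links with the same owner. By the Cauchy–Schwarz and Jensen inequalities, this count, weighted by mass, is at least $VT^2/(8K)$. The pairs whose earlier link is $\xi=(j,\ell,t)$ contribute at most

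$$\sum_{t'=t}^{m-1}\sum_k\Phi(m,t'+1)_{kj}\,\Phi(t'+1,t+1)_{jj}\,A_{j\ell}(t)\,w^k_\ell(t)\le E_\xi\le1,$$

because $\Phi(m,t'+1)_{kj}\le1$. Therefore

$$V\le8K^2\min\{\Delta,L^2\}/T .$$

It remains to check that $L\min\{\Delta,L^2\}\lesssim\tau/K$. If $\Delta\le\sqrt K$, then $L\Delta\le2\tau/K$. Otherwise $L^3\lesssim\sqrt K<\Delta\le\tau/K$. ∎

We now bound $\Lambda_\xi$ for a link $\xi$ at time $n$. Let $\Lambda_\xi(t)$ be the contribution of the paths that end at time $m=n+t$.

Choose a time $n'$ with $n<n'\le m$. Cut each such path into its prefix $\omega'$ up to time $n'$ and a tail with total effort $\zeta$. If the path ends in Region $k$, then (7) and (8) give

$$\lambda\big(z(\omega),s(\omega)\big)\le2+\zeta+2L\,\frac{z_k(\omega')}{L+z(\omega')}.$$

Summing over the prefixes $\omega'\ni\xi$ that end in Region $j$ at time $n'$, define

$$w_j=\sum q_{\omega'},\qquad w_j^k=\sum q_{\omega'}\frac{z_k(\omega')}{L+z(\omega')}.$$

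Then $\sum_kw^k\le w\le y(n')$. Since $(2+\zeta)e^{-\zeta}\le2$ and the matrices $P(\cdot)$ are stochastic,

$$\Lambda_\xi(t)\le2K\|w\|_\infty+2L\sum_k[\Phi(m,n')w^k]_k . \tag{16}$$

We use two choices of $n'$.

- For $n'=n+1$, we have $\|w\|_1\le E_\xi\le1$. So (16) gives $\Lambda_\xi(t)\le2K+2L\le4K$.
- For $t\ge2$ and $n'=n+\lceil t/2\rceil$, we have $n'\ge t/2$ and $m-n'\ge t/3$. So (15), (16) and Lemma 2 give $\Lambda_\xi(t)\lesssim K\tau/t$.

Consequently,

$$\Lambda_\xi\lesssim K\sum_{t=1}^H\min\Big\{1,\frac\tau t\Big\}\le2K\sum_{t=1}^H\frac\tau{\tau+t}\le2KW. \tag{17}$$

Since $f_\xi\le1$ and $W\ge\ln2$, Lemma 1 gives $\mathrm{PoA}\lesssim KW/L$. ∎

**Proof of Remark 2.** Rescale each $J_k$ so that the weights $b_k^{\rm global}$ become equal. This preserves the equilibria and changes the PoA by a factor of at most $\eta$. After a common normalization, $c_k\in[\eta^{-2},1]$ and $D_k\in[D,\eta^2D]$ for some $D\ge0$.

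With $y=D\theta$, the first-order conditions still imply $E_\xi\le1$ and $f_\xi\le c_k$, where $k$ owns $\xi$. So (9), (10) and (17) remain valid. Moreover $J(x,z)\le\Gamma+\eta^2\Omega$ and $\sum_\xi z'_\xi+Q(z')\le\eta^2J(x',z')$. The total extra factor is $O(\eta^5)$. ∎

### E. Proofs of the lower bounds

Fix any epidemic data. Take $a_k=c=d_k=1$, $b_k^{\rm local}=0$, and unrestricted $x\ge0$. Choose $b>0$ so small that $KF(0,0)\le1/16$. Then $y=\theta$.

**Lemma 3.** *If every echo at $z=0$ is at most $7/8$, then zero control is strictly dominant. Suppose in addition that $\sum_k\theta_k(0)\le1/2$, that all paths of positive weight share their first link, and that $Q(0)\ge Q_0\ge1$. Then*

$$\mathrm{PoA}\ge Q_0/(2+\ln Q_0).$$

**Proof.** Increasing one effort by $t$ multiplies each entry of each $M(n)$ by at least $e^{-t}$. So every partial derivative of $F$ is at least $-F\ge-1/16$. Echoes are nonincreasing in $z$. Hence each $J_k$ is strictly increasing in its own efforts at every profile.

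The equilibrium cost is at least $Q(0)$. A planner who puts effort $\ln Q(0)$ on the common first link pays at most $2+\ln Q(0)$. Finally, $t/(2+\ln t)$ is increasing for $t\ge1$. ∎

**Proof of (3).** Without control, the total opinion equals $1/2$ at all times, so $Q(0)=K^3/16$. All paths of positive weight begin with the initial self-loop, whose echo is $(1+1/m)/2\le3/4$. At $n=1$, the echoes are at most $1/(2m)$. For $n\ge2$, they are at most $(1+H/m)/(2m^2)\le5/8$. Lemma 3 applies. ∎

In the remaining constructions, a region $o$ has opinion $0$ and listens only to itself. A region is *idle* at a given time if it takes its opinion from $o$ alone. Regions are idle unless stated otherwise. Only one region, the *source*, has a nonzero initial opinion.

**Proof of Theorem 1(ii).** If $K<64$, then $KW/L$ is bounded for $H\le e^K$, and the game with $\theta(0)=0$ suffices. Assume $K\ge64$.

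*Step 1: storing an opinion with small echoes.* A *team of type $(m,h)$* consists of $2^{h+1}$ numbered groups of $m$ regions each. Its *capacity* is $\chi=m^2h2^h$.

To operate the team during a block of $T$ consecutive times, divide the block into at most $2^h$ epochs, each of length at most $\lceil T/2^h\rceil$. In epoch $r=0,1,\dots$, group $g$ holds *position* $g-r$ if $1\le g-r<2^h$, and is idle otherwise. Every position is always held. The positions form a binary tree, in which position $p$ has depth $\lfloor\log_2p\rfloor$.

At each time after the first, a region in position $p$ averages uniformly the regions that held positions $2p$ and $2p+1$ at the previous time. If $p$ has depth $h-1$, it averages those that held position $1$ instead. A common opinion of the position holders is thus preserved, and the in-degrees are at most $2m$.

We claim that if Region $k$ holds a position at time $t$, then

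$$\sum_{t'\ge t\text{ in the block}}\Phi(t',t)_{kk}\le5+\frac{2T}{mh2^h}. \tag{18}$$

Let $d$ be the depth of that position. From time $t$ on, Region $k$ holds a position for at most $2^{d+1}\lceil T/2^h\rceil$ times. These times form at most $d+1$ intervals, according to its current depth $d'\le d$.

For such a time $t'>t$, the entry $\Phi(t',t)_{kk}$ is the probability that the backward averaging walk from $(k,t')$ reaches $(k,t)$. Each step of the walk increases the depth by one modulo $h$. So this probability is zero unless $t'-t\equiv d-d'\pmod h$. There are two cases.

- If $t'-t=d-d'$, the probability is at most $2^{d'-d}/m$. These terms sum to at most $1/m$.
- Otherwise the walk passes through the root, and the probability is $2^{-d}/m$. There are at most $2^{d+1}\lceil T/2^h\rceil/h+d+1$ such times.

Adding the term $t'=t$ proves (18).

*Step 2: a sequence of teams.* Let $m_0$ be the largest power of two not exceeding $\min\{\Delta/2,K/64\}$. Let $h_0\ge1$ be the largest integer with $m_02^{h_0}\le K/32$. Then

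$$m_0\gtrsim\Delta,\qquad m_02^{h_0}>K/64,\qquad h_0\gtrsim1+\ln(K/\Delta).$$

Hence the capacity $\chi_0$ satisfies $\tau\lesssim\chi_0\le K^2$.

Obtain the type $(m_{j+1},h_{j+1})$ from $(m_j,h_j)$ by lowering $h_j$ by one if $h_j>1$, and otherwise by halving $m_j$ if $m_j>1$. The type $(1,1)$ is repeated. Then $\chi_j\ge4^{-j}\chi_0$ and $m_{j+1}\ge m_j/2$. The team sizes halve until they reach $4$.

Put $T_0=\min\{\chi_0,H-3\}$. Let $R\ge1$ be the largest integer such that

$$R\le K/16\qquad\text{and}\qquad T_0(4^R-1)/3\le H-3.$$

We use teams $0,\dots,R-1$, together with $o$, the source, $m_0$ *relays* and $\lfloor K/2\rfloor$ *followers*. The number of regions needed is at most

$$(K/8+4R)+2+K/64+K/2\le K .$$

*Step 3: the schedule.* The source has initial opinion $1/16$ and copies itself at time $1$. The relays copy the source at time $2$. From time $3$, run consecutive blocks $i=0,\dots,R-1$ of lengths $4^iT_0$. During block $i$, each team $j$ with $i+j<R$ stores the opinion

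$$\epsilon_{i+j}=4^{-i-j}/16 .$$

The teams are loaded as follows. At the first time of block $0$, each position holder of team $j$ gives weight $4^{-j}/m_0$ to each relay and the remaining weight to $o$. At the first time of a later block, it averages the regions that held position $1$ in team $j+1$ at the previous time.

For each time $t$ in a block, the followers copy at time $t+1$ one region that held a position in team $0$ at time $t$. All in-degrees are at most $2m_0\le\Delta$.

*Step 4: echoes and costs.* Links into the source, the relays and the followers have echo at most $1/16$. Links from $o$ have echo $0$.

Every other link enters some team $j$ during some block $i$, and satisfies $A_{k\ell}y_\ell\le2\epsilon_{i+j}/m_j$. Its influence never returns to that team after the block, since opinions move only to teams of smaller index. By (18), its echo is at most

$$\epsilon_{i+j}\big(10+4\cdot4^iT_0/\chi_j\big)\le\epsilon_{i+j}\big(10+4\cdot4^{i+j}\big)\le7/8 .$$

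All paths of positive weight begin with the self-loop of the source. Each block gives each follower an exposure of $T_0/16$. So Lemma 3 applies with

$$Q_0=\lfloor K/2\rfloor RT_0/16\in[1,K^4],$$

and gives $\mathrm{PoA}\gtrsim KRT_0/L$.

By the maximality of $R$ and the bounds $4\le H\le e^K$, we have $R\gtrsim\ln(1+H/T_0)$. If $T_0=H-3$, then $RT_0\gtrsim H\ge W$. Otherwise $T_0\gtrsim\tau$, and $RT_0\gtrsim W$ because $t\ln(1+H/t)$ is increasing in $t$. This proves (ii). ∎

**Sharpness in Proposition 3.** Use only team $0$, with a single block covering times $3,\dots,n$. Give the source the initial opinion $\epsilon=\min\{1,\chi_0/n\}/16$. As above, every echo is at most $\epsilon(10+4n/\chi_0)\le7/8$. At the unique NE, therefore, $\max_k\theta_k(n)=\epsilon\gtrsim\tau/n$. ∎

**Proof of Theorem 1(iii).** Since $\mathrm{PoA}\ge1$, we may assume that $H$ is large. Let $R\ge4$ be the largest integer with $2R^R\le H$, so that $R=\Theta(\ln H/\ln\ln H)$. From time $1$, run blocks $i=0,\dots,R$ of lengths $R^i$.

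The source starts with opinion $1/4$. At the first time of each block, it gives weight $1/R$ to itself and the rest to $o$. At the other times of the block, it copies itself. Its opinion during block $i$ is $R^{-i-1}/4$, so the echoes of its links are at most $(R+1)/(4R)$.

A third region copies the source at the first time of each block $i\ge1$, and copies itself for the rest of that block. Its opinion there is $R^{-i}/4$. Its echoes are at most $1/4$, and its exposure is $1/4$ per block.

All in-degrees are at most $2$, and all paths of positive weight begin with the self-loop of the source. Lemma 3 with $Q_0=R/4$ gives

$$\mathrm{PoA}\gtrsim\frac R{\ln R}\gtrsim\frac{\ln H}{(\ln\ln H)^2}.$$

This proves (iii). ∎
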